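\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cFd}{{\mathcal F}_{\rm d}}
\newcommand{\bfone}{\mathbf 1}
\newcommand{\Kc}[1]{{\rm (K$_{#1}$)}}
\newcommand{\Ic}[1]{{\rm (I$_{#1}$)}}
\newcommand{\Uc}[1]{{\rm (U$_{#1}$)}}

\title{On Kamke Conditions and Propagation of Order by the Chemical Master Equation in Large Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, propagation of order by the chemical master equation is reduced to a deterministic sign condition. We consider networks whose copy numbers range over a box, with arbitrary stoichiometry, smooth kinetics, and basal production and degradation of every species. Under an irreducibility assumption, two properties are shown to be equivalent. The first is that the large deviation Hamiltonian satisfies Kamke conditions. The second is that, for every $\tau>0$ and all sufficiently large volumes, the master equation preserves the usual stochastic order exactly at all times $t\ge\tau$. No order-preserving coupling need exist. Similar conditions on an input give exact comparisons of stationary distributions. If only the rate equation is cooperative and irreducible, the order is preserved up to an exponentially small error for an exponentially long time, after which it can be completely reversed. A version for bounded times and initial states is given for networks with unbounded copy numbers.
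\end{abstract}

\section{Introduction}
Monotonicity of a differential equation can be read off from the signs in its Jacobian. These Kamke conditions are the starting point of a large theory with many uses in control and in biology~\cite{smith,angeli}. Inside a cell, however, the rate equation only approximates a Markov chain, whose law solves the Chemical Master Equation (CME). One would like to know when this chain inherits the monotonicity of its limit.

Sootla~\cite{sootla} approached this problem through classes of functions preserved by the transition semigroup. He observed that the class $\cFd$ of increasing functions is almost never preserved by the Gaussian approximations of the CME, because of the restrictions on the diffusion matrix found by Herbst and Pitt~\cite{herbst}. He then studied increasing convex functions for unimolecular networks, and left open which class gives a useful order more generally.

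For the chain itself, Massey's criterion on the generator~\cite{massey} decides whether $\cFd$ is preserved at \emph{all} times. The recent comparison theorems for reaction networks of Campos et al.~\cite{campos} and of Cappelletti, Cuniberti and Siri~\cite{cappelletti} construct ordered couplings. They apply in any volume and to general preorders, but require that the order survive every single jump. This can fail for reasons that the rate equation does not see: three monomers can form a trimer and leave no monomer behind, while two cannot. In~\cite[Example~3.2]{cappelletti} the order is relaxed by one molecule to get around such an obstruction.

We allow a short transient instead, and keep the order exact. We treat networks on a box with smooth kinetics and with basal production and degradation of each species. The main result (Theorem~\ref{thm:main}) says that, under an irreducibility assumption, $\cFd$ is preserved in large volumes after an arbitrarily short transient if and only if the large deviation Hamiltonian satisfies Kamke conditions. The volume threshold does not depend on the time horizon, so metastable time scales are included. Such networks propagate, from time zero, a class which in large volumes contains any given smooth function with positive gradient (Corollary~\ref{cor:class}). For them, this answers the question of~\cite{sootla}. We also compare different inputs (Theorem~\ref{thm:input}), and show that the classical Kamke conditions give an approximate statement but not the exact one (Theorem~\ref{thm:classical} and Proposition~\ref{prop:reverse}).

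The closest results concern sums of independent identically distributed steps. Aubrun and Nechita~\cite{aubrun} on the line, and Fritz~\cite{fritz} on ordered groups, showed that strict inequalities between moment generating functions, means and extreme values imply stochastic domination after many steps. Our conditions are an infinitesimal counterpart of theirs. Here the steps depend on the state, the rates degenerate at the boundary, and two initial states differ by one molecule, which is invisible on the large deviation scale. Our proof starts by commuting the gradient with the generator, as in~\cite{herbst,kraaij}, but the resulting system does not preserve positivity. We show that its solutions converge to positive mixtures of Hamiltonian trajectories. This step is modelled on the propagation of semiclassical measures~\cite[Ch.~5]{zworski}, with a moment problem taking the place of positivity in Hilbert space. Monotonicity after a transient has been studied for differential equations in~\cite{mauroy}.

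{\it Notation.} We write $x\preceq y$ if $x_j\le y_j$ for all $j$, and $x\ll y$ if all these inequalities are strict. A function $g$ is increasing if $x\preceq y$ implies $g(x)\le g(y)$, and a set is increasing if its indicator is. The vectors $e_j$ form the standard basis, $\bfone=\sum_je_j$, and $\gamma^\pm$ are the positive and negative parts of $\gamma\in\Z^n$. The norm $\|\cdot\|$ of a function is the supremum norm. Absolute values of matrices and inequalities between them are entrywise. The letter $C$ denotes constants that may change from line to line.

\section{Preliminaries}\label{s:prelim}
\subsubsection{Reaction Networks}
Let $N$ be a large integer, the volume, and put $h=1/N$, $\cD=[0,1]^n$ and $\cD_N=\cD\cap h\Z^n$. Thus $Nx_j$ counts the molecules of a species with capacity $N$, or the active molecules among $N$ copies of a protein. Let $\Gamma\subset\Z^n\setminus\{0\}$ be a finite set of jumps containing all $\pm e_j$, and let $u\in[0,1]$ be a constant input. The chain $X$ jumps from $x$ to $x+h\gamma$ at rate
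\begin{equation}\label{eq:rates}
N\kappa_\gamma(x,u,h)\,w_\gamma(x,h),\qquad
w_\gamma(x,h)=\prod_{j=1}^n\ \prod_{0\le i<\gamma_j^+}(1-x_j-ih)\prod_{0\le i<\gamma_j^-}(x_j-ih).
\end{equation}
The factor $w_\gamma$ vanishes when the jump would leave $\cD_N$. We make the following standing assumptions: the functions $\kappa_\gamma$ are smooth, the rates are nonnegative on $\cD_N$, and
\begin{equation}\label{eq:basal}
\kappa_{\pm e_j}(x,u,0)>0\qquad\text{for all } j,\ x\in\cD,\ u\in[0,1].
\end{equation}
Mass action kinetics of any molecularity, Michaelis--Menten kinetics and Hill kinetics with integer exponents are allowed. Condition~\eqref{eq:basal} expresses basal production and degradation, which may be arbitrarily slow.

Let $L$ be the generator and $P_t=P_t^{N,u}=e^{tL}$. The chain is irreducible, with stationary distribution $\pi^{N,u}$. Put $v_\gamma(x,u)=\kappa_\gamma(x,u,0)w_\gamma(x,0)$. The rate equation is $\dot x=f(x,u)=\sum_\gamma\gamma v_\gamma(x,u)$, and its flow $\phi_t$ leaves $\cD$ invariant.

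\subsubsection{Order Propagation and Kamke Conditions}
Let $\cFd$ be the class of increasing functions on $\cD_N$. Other orthant orders reduce to this one by substitutions $x_j\mapsto1-x_j$, which preserve the form~\eqref{eq:rates}. As in~\cite{sootla}, a class $\cF$ is \emph{propagated} if $P_t\cF\subset\cF$ for all $t\ge0$.

The large deviation Hamiltonian (cf.~\cite{shwartz}) and its rescalings are
\[
H(x,\theta)=\sum_\gamma v_\gamma(x,u)(e^{\gamma\cdot\theta}-1),\qquad
H_\lambda(x,\eta)=\frac{H(x,\lambda\eta)}{\lambda},\qquad H_0(x,\eta)=\eta\cdot f(x,u).
\]
The function $H_\lambda$ is smooth in all its arguments, including $\lambda\in\R$. Both signs of $\lambda$ are needed.

\begin{defn}\label{def:kamke}
For $\lambda\in\R$ we introduce three conditions. Unless points are specified, they are imposed for all $x\in(0,1)^n$ and all $u$.
\begin{enumerate}
\item {\bf Kamke condition} \Kc{\lambda}. If $\eta\succeq0$ and $\eta_k=0$, then $\partial_{x_k}H_\lambda(x,\eta)\ge0$.
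\item {\bf Irreducibility} \Ic{\lambda}. If $\eta\succeq0$ is nonzero and has a zero entry, then there is $k$ with $\eta_k=0$ and $\partial_{x_k}H_\lambda(x,\eta)\ne0$.
\item {\bf Positive input} \Uc{\lambda}. If $\eta\gg0$, then $\partial_uH_\lambda(x,\eta)>0$.
\end{enumerate}
\end{defn}
Condition \Kc{0} is the classical one, $\partial_{x_k}f_j\ge0$ for $j\ne k$. Given \Kc{0}, condition \Ic{0} says that the Jacobian of $f$ is irreducible. For $n=1$ both \Kc{\lambda} and \Ic{\lambda} hold automatically.

The Langevin approximation replaces $H_\lambda$ by $\eta\cdot f+\frac\lambda2\eta^Tc(x)\eta$, where $c$ is the diffusion matrix. For this function, \Kc{\lambda} for all $\lambda$ means that \Kc{0} holds and that $c_{ij}$ depends only on $x_i,x_j$. These are the conditions of Herbst and Pitt. Their rigidity comes from truncating the exponential.

\section{Discrete Gradients and Hamiltonian Trajectories}\label{s:limit}
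Running the chain for time $t$ amounts to running it for time $1$ with all rates multiplied by $t$, and this does not affect Definition~\ref{def:kamke}. In this section we therefore work up to time $1$, and let $u$ be any parameter in a compact set. It may include a factor $t\in[\tau,T]$ with $\tau>0$. Constants do not depend on $N$ or $u$, and $N$ tends to infinity along an arbitrary sequence.

\subsection{Operators and Symbols}
In the spirit of~\cite{doi}, define
\[
(A_jg)(x)=(1-x_j)g(x+he_j),\qquad (B_jg)(x)=x_jg(x-he_j),\qquad T^\gamma=\prod_jA_j^{\gamma_j^+}B_j^{\gamma_j^-},
\]
so that $(T^\gamma g)(x)=w_\gamma(x,h)g(x+h\gamma)$. Let $\cA$ consist of the finite sums $F=\sum_{\gamma\in\Z^n}c_\gamma(x,u,h)T^\gamma$ with smooth coefficients. They act on functions on $\R^n$ for every $h\neq0$, and on functions on $\cD_N$ for $h=1/N$. Since $A_jB_j=(1-x_j)(x_j+h)$ and $B_jA_j=x_j(1-x_j+h)$, the set $\cA$ is an algebra. The \emph{symbol} of $F$ is
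\[
\bar F=\sum_\gamma c_\gamma(x,u,0)\,a^{\gamma^+}b^{\gamma^-},\qquad a_j=(1-x_j)e^{\theta_j},\quad b_j=x_je^{-\theta_j}.
\]
As a function of $(x,\theta)$, the symbol of a product is the product of the symbols, and $\bar F\equiv0$ exactly when $F\in h\cA$. Hence commutators lie in $h\cA$. By Taylor's formula, $h^{-1}[F,F']$ has symbol $\partial_\theta\bar F\cdot\partial_x\bar F'-\partial_x\bar F\cdot\partial_\theta\bar F'$.

The momentum $\theta$ can become infinite at the boundary of $\cD$. We therefore regard $\bar F$ as a smooth function of $p=(x,a,b)\in\R^{3n}$, and use the phase space
\[
\cM=\{(x,a,b):\ x\in\cD,\ a,b\succeq0,\ a_jb_j=x_j(1-x_j)\text{ for all }j\}.
\]
Its points with $x\in(0,1)^n$ are parametrised as $p(x,\theta)$ by the formulas above. They are dense, so identities between symbols hold on all of $\cM$.

The operator $hL=\sum_\gamma\kappa_\gamma(T^\gamma-w_\gamma)$ lies in $\cA$ and has symbol $H$. By the chain rule, Hamilton's equations $\dot x=\partial_\theta H$, $\dot\theta=-\partial_xH$ become
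\begin{equation}\label{eq:Y}
\dot x_j=a_jH_{a_j}-b_jH_{b_j},\qquad
\dot a_j=(2x_j-1)H_{b_j}-a_jH_{x_j},\qquad
\dot b_j=(1-2x_j)H_{a_j}+b_jH_{x_j},
\end{equation}
where subscripts denote derivatives in the variables $(x,a,b)$. This is a smooth vector field $Y$ on $\R^{3n}$, and $[L,F]$ has symbol $Y\bar F$ on $\cM$. All $\kappa_\gamma(x,u,0)$ are nonnegative on $\cD$, so~\eqref{eq:basal} gives $H_{a_j},H_{b_j}>0$ on $\cM$.

The weighted differences
\[
G_j^+=A_j-(1-x_j),\qquad G_j^-=x_j-B_j
\]
will be listed as $G_i$, where $i=(j,\pm)$. A function $g$ is increasing if and only if all $G_ig\ge0$. Substituting $A_j=G_j^++(1-x_j)$ or $B_j=x_j-G_j^-$ for the last factor of $T^\gamma$, and using induction on the number of factors, we get
\begin{equation}\label{eq:ideal}
F\in\cA,\quad F1=0\quad\Longrightarrow\quad F=\sum_iF_iG_i\ \text{ for some }F_i\in\cA.
\end{equation}
In particular there are $J_{il}\in\cA$ with
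\begin{equation}\label{eq:comm}
G_iL=LG_i+\sum_lJ_{il}G_l,\qquad\text{and so}\qquad Y\bar G=-\bar J\bar G\ \text{ on }\cM.
\end{equation}
The entries of $J_{il}$ may have either sign.

Choose $\Lambda$ large and put $Q=I+hL/\Lambda\in\cA$. By~\eqref{eq:basal}, $Q$ is a stochastic matrix with
\[
Q\ge\alpha\Big(I+\sum_j(A_j+B_j)\Big)\qquad\text{for some }\alpha>0.
\]
Thus every $F\in\cA$ satisfies $|F|\le CQ^r$ for some $C$ and $r$. Fix $K,d$ with $\sum_i|J_{il}|\le KQ^d$ for all $l$. Since $Q$ commutes with $P_t$, iterating Duhamel's formula in~\eqref{eq:comm} gives
\begin{equation}\label{eq:grad}
\sum_i|G_iP_tg|\le P_t\,e^{KQ^d}\sum_i|G_ig|,\qquad 0\le t\le1.
\end{equation}

\begin{lem}\label{lem:energy}
For each $s>0$ there is $R=R(s)$ such that, for all integers $r\ge0$,
\[
Q^rP_s\le2R^rP_s,\qquad (R-Q)^rP_s\ge-\frac{C_r}{N}P_s .
\]
\end{lem}
\begin{proof}
We have $P_s=\sum_j\varpi_jQ^j$, where $\varpi$ is the Poisson law with mean $\rho=\Lambda Ns$. For $x,y\in\cD_N$ and $\gamma=N(y-x)$,
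\[
Q^{nN}(x,y)\ge\alpha^{nN}w_\gamma(x,h)\ge\alpha^{nN}\prod_k\frac{|\gamma_k|!}{N^{|\gamma_k|}}\ge(\alpha/e)^{nN}.
\]
Also $\varpi_{nN}\ge e^{-\rho}(\Lambda s/n)^{nN}$. Hence all entries of $P_s$ are at least $e^{-CN}$.

With $(j)_r=j(j-1)\cdots(j-r+1)$ we have $Q^rP_s=\sum_j\varpi_j(j)_r\rho^{-r}Q^j$. By Chernoff's bound, the terms with $j>R\rho$ contribute at most
\[
\sum_{j>R\rho-r}\varpi_j\le e^{r-(R+1-e)\rho}
\]
to each entry. For a sufficiently large $R\ge e$ their sum is therefore at most $e^{r-N}P_s$. The other terms sum to at most $R^rP_s$, which proves the first inequality.

For the second, expand $(R-Q)^r$. The terms with $j>R\rho$ are bounded in absolute value by $(R+e)^re^{-N}P_s$. For $j\le R\rho$ the coefficient of $Q^j$ is $\varpi_j\big((R-j/\rho)^r+O(1/N)\big)$, uniformly in $j$, and $(R-j/\rho)^r\ge0$.
\end{proof}

The next lemma is the source of all positivity below. It says that, on the scale of single molecules, the transition kernel looks like a positive mixture of exponentials. We use the Hausdorff moment theorem~\cite{hildebrandt}: a linear functional on polynomials which is nonnegative on every product of the factors $z_i$ and $R_i-z_i$ is integration against a positive measure on $\prod_i[0,R_i]$.

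\begin{lem}\label{lem:measure}
Let $s>0$, $u_N\to u$, $x_N\in\cD_N$, and let $q_N\ge0$ be functions with $(P_sq_N)(x_N)$ bounded. Along a subsequence,
\[
(P_sFq_N)(x_N)\to\int\bar F\,d\sigma\qquad\text{for all }F\in\cA,
\]
where $\sigma$ is a compactly supported positive measure on $\cM$.
\end{lem}
\begin{proof}
Write $\ell_N(F)$ for the left side. By Lemma~\ref{lem:energy}, $|\ell_N(cT^\gamma)|\le C_\gamma\sup_{\cD}|c(\cdot,u_N,h)|$. Choose a subsequence along which $\ell_N(cT^\gamma)$ converges for all $\gamma$ and all monomials $c(x)$. By Weierstrass' theorem, $\ell_N$ then converges on $\cA$. The limit $\ell$ vanishes on $h\cA$, so it defines a functional on polynomials in the commuting variables $(x,a,b)$.

Consider a product of factors $x_j$, $1-x_j$, $a_j$, $b_j$, $R/\alpha-a_j$ and $R/\alpha-b_j$. The first four are represented by nonnegative matrices. The fifth is represented by
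\[
\alpha^{-1}\big((R-Q)+(Q-\alpha A_j)\big),\qquad Q-\alpha A_j\ge0,
\]
and the sixth similarly. Modulo $h\cA$, the product is thus a sum of terms $(R-Q)^rF$, with $F\in\cA$ a nonnegative matrix. Lemma~\ref{lem:energy} gives $\ell_N((R-Q)^rF)\ge-C_r\ell_N(F)/N\to0$. The moment theorem now provides $\sigma$. Since $\ell$ annihilates $(a_jb_j-x_j(1-x_j))^2$, this measure is supported on $\cM$. Polynomial approximation of the coefficients extends the representation to $\cA$.
\end{proof}

\subsection{The Limit of the Gradient}
Define $\zeta_\lambda(x,\eta)=\bar G(p(x,\lambda\eta))/\lambda\in\R^{2n}$, extended by continuity to $\lambda=0$. Its entries are
\[
(\zeta_\lambda)_j^+=(1-x_j)\frac{e^{\lambda\eta_j}-1}{\lambda},\qquad
(\zeta_\lambda)_j^-=x_j\frac{1-e^{-\lambda\eta_j}}{\lambda}.
\]
The following result assumes no Kamke condition and no regularity of the functions $g_N$.

\begin{prop}\label{prop:rep}
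Let $u_N\to u$ and $\cD_N\ni x_N\to x^*$. Let $g_N\in\cFd$ be normalised so that
\begin{equation}\label{eq:norm}
(P_1q_N)(x_N)=1,\qquad\text{where } q_N=\sum_iG_ig_N.
\end{equation}
There are a subsequence and a probability measure $\mu$ on a bounded set of $C^1$ curves $(p,m):[0,1]\to\cM\times\R^{2n}$, $p=(x,a,b)$, such that for all $F\in\cA$, uniformly in $s\in[0,1]$,
\begin{equation}\label{eq:rep}
\nu_i^N(s,F):=(P_sFG_iP_{1-s}g_N)(x_N)\ \to\ \int\bar F(p(s))\,m_i(s)\,d\mu .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] Almost surely $x(0)=x^*$, $m(1)\succeq0$, and $m(s)\ne0$ for all $s$.
\item[(b)] For almost every curve there are $\lambda\in\R$ and $\eta:(0,1)\to\R^n$ such that, for $0<s<1$,
\[
x\in(0,1)^n,\quad p=p(x,\lambda\eta),\quad m=\zeta_\lambda(x,\eta),\quad
\dot x=\partial_\eta H_\lambda,\quad\dot\eta=-\partial_xH_\lambda .
\]
\item[(c)] If $s\in[0,1]$, the set $Z$ is relatively open in $\cD$, and $\|q_N\|\,P_s(x_N,Z)\to0$, then $x(s)\notin Z$ almost surely.
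\end{enumerate}
\end{prop}
\begin{proof}
{\it Step 1: limit measures.} With $R=R(1)$, inequality~\eqref{eq:grad} and Lemma~\ref{lem:energy} give, for all $s\in[0,1]$ and $r\ge0$,
\begin{equation}\label{eq:mom}
\sum_i\big(P_sQ^r|G_iP_{1-s}g_N|\big)(x_N)\le\big(Q^re^{KQ^d}P_1q_N\big)(x_N)\le2R^re^{KR^d}.
\end{equation}
So $\nu_i^N(s,F)$ is bounded for each $F$. By~\eqref{eq:comm},
\begin{equation}\label{eq:deriv}
\frac{d}{ds}\nu_i^N(s,F)=\nu_i^N(s,[L,F])-\sum_l\nu_l^N(s,FJ_{il}),
\end{equation}
which is also bounded. The Arzel\`a--Ascoli theorem and the approximation used in Lemma~\ref{lem:measure} give a subsequence along which $\nu_i^N(\cdot,F)$ converges uniformly for every $F$.

For $s>0$, apply Lemma~\ref{lem:measure} to the positive and negative parts of $G_iP_{1-s}g_N$. It shows that the limit is $\int\bar F\,d\nu_i(s)$, where $\nu_i(s)$ is a difference of two positive measures. By~\eqref{eq:mom} their masses are bounded uniformly in $s$, and their $r$-th moments in $a_j$ and $b_j$ are at most $C(R/\alpha)^r$. Hence they are supported in the compact set
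\[
\cK=\{p\in\cM:\ a_j,b_j\le R/\alpha\text{ for all }j\}.
\]
Letting $s\to0$ gives a signed measure $\nu_i(0)$ on $\cK$ representing the limit at $s=0$. Since $G_ig_N\ge0$, the measures $\nu_i(1)$ are positive. By~\eqref{eq:norm}, $\mu=\sum_i\nu_i(1)$ is a probability measure.

{\it Step 2: transport.} Passing to the limit in the integrated form of~\eqref{eq:deriv}, we obtain
\[
\frac d{ds}\int\psi\,d\nu_i(s)=\int Y\psi\,d\nu_i(s)-\sum_l\int\psi\bar J_{il}\,d\nu_l(s)
\]
for polynomials $\psi$, and by approximation for all $\psi\in C^1(\R^{3n})$. Cut off $Y$ and $\bar J$ outside a neighbourhood of $\cK$. For each terminal point $p(1)$ solve
\begin{equation}\label{eq:char}
\dot p=Y(p),\qquad\dot m=-\bar J(p)m,\qquad m_i(1)=\frac{d\nu_i(1)}{d\mu}(p(1)).
\end{equation}
We identify $\mu$ with the law of these curves. Test $\nu$ against vector-valued solutions of $\partial_s\psi+Y\psi=\bar J^T\psi$. Both $\sum_i\int\psi_i\,d\nu_i(s)$ and $\psi(s,p(s))\cdot m(s)$ are then constant in $s$. As $\psi$ can be prescribed at any one time, $\nu_i(s)$ is the image of $m_i(s)\mu$ under $p(1)\mapsto p(s)$. This proves~\eqref{eq:rep}.

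That map is a homeomorphism. So, for fixed $s$ and bounded Borel functions $\psi_i$,
\begin{equation}\label{eq:transfer}
\sum_i\psi_i\nu_i(s)=0\quad\Longrightarrow\quad\sum_i\psi_i(p(s))m_i(s)=0\ \text{ almost surely}.
\end{equation}
The vector $m(1)$ is a probability vector, so the solution $m$ of the linear equation in~\eqref{eq:char} never vanishes. Applying~\eqref{eq:transfer} at rational times to the indicator of the complement of $\cK$ shows that almost every curve $p$ stays in $\cK$. The cut-off is therefore immaterial.

For (c), take a smooth $\psi(x)$ whose support meets $\cD$ only within $Z$. By~\eqref{eq:grad}, $|\nu_i^N(s,\psi F)|\le C\|q_N\|P_s(x_N,Z)$ for each $F$. Thus $\psi\nu_i(s)=0$ for all $i$, and~\eqref{eq:transfer} gives $\psi(x(s))=0$ almost surely. This proves (c). Its case $s=0$ gives $x(0)=x^*$ and completes (a).

{\it Step 3: the boundary.} Suppose $x_j(s)\in\{0,1\}$ for some $0<s<1$. Then $\dot x_j=0$ and $a_jb_j=0$ at that time. As $H_{a_j},H_{b_j}>0$, the first equation of~\eqref{eq:Y} forces $a_j=b_j=0$. The other two give $\dot a_j<0$ if $x_j=0$, and $\dot b_j<0$ if $x_j=1$. Either way the curve leaves $\cM$, which is impossible. So $p=p(x,\theta)$ on $(0,1)$, where $(x,\theta)$ solves Hamilton's equations.

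{\it Step 4: identification of $m$.} By~\eqref{eq:ideal}, $[G_l,G_i]$ has the form $h\sum_{i'}F_{i'}G_{i'}$. Direct calculation gives $A_jG_j^-=(x_j+h)G_j^+$. Multiply these identities on the left by an arbitrary $F\in\cA$, pass to the limit, and use~\eqref{eq:transfer} at $s=1/2$. Almost surely, at that time,
\[
\bar G_lm_i=\bar G_im_l,\qquad a_jm_j^-=x_jm_j^+ .
\]
If $\theta(1/2)\ne0$, then $\bar G\neq0$, and the first relation gives $m=\bar G/\lambda$ for some $\lambda\ne0$. In this case put $\eta(s)=\theta(s)/\lambda$. If $\theta(1/2)=0$, then $\theta\equiv0$ because $H(x,0)=0$. In this case put $\lambda=0$, and solve the linear equation $\dot\eta=-\partial_xH_0$ with $\eta_j=m_j^++m_j^-$ at $s=1/2$. The second relation then gives $m=\zeta_0(x,\eta)$ at $s=1/2$.

Finally, evaluate $Y\bar G=-\bar J\bar G$ at $p(x,\lambda\eta)$ and divide by $\lambda$:
\[
(\partial_\eta H_\lambda\cdot\partial_x-\partial_xH_\lambda\cdot\partial_\eta)\zeta_\lambda=-\bar J(p(x,\lambda\eta))\,\zeta_\lambda .
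\]
By continuity this also holds for $\lambda=0$. In both cases $m$ and $\zeta_\lambda(x,\eta)$ thus solve the same linear equation and agree at $s=1/2$. This proves (b).
\end{proof}

What remains is a deterministic comparison argument.

\begin{lem}\label{lem:sign}
Let a curve satisfy (a) and (b). Suppose that, for its value of $\lambda$, conditions \Kc{\lambda} and \Ic{\lambda} hold at all points $x(s)$, $0<s<1$. Then $\eta\gg0$ on $(0,1)$. Moreover $m_k^+(0)>0$ if $x_k^*<1$, and $m_k^-(0)>0$ if $x_k^*>0$.
\end{lem}
\begin{proof}
Since $\eta$ may be unbounded, we work with $\xi_j=m_j^++m_j^-$, which is $C^1$ on $[0,1]$. On $(0,1)$ the numbers $m_j^\pm$, $\xi_j$ and $\eta_j$ have the same sign. Put $z=\sum_j\max(-\xi_j,0)$. For a given $k$, let $\eta'$ be obtained from $\eta$ by setting to zero the $k$-th entry and all negative entries. We claim that on $(0,1)$
\begin{equation}\label{eq:kamke-est}
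|\dot\xi_k+\partial_{x_k}H_\lambda(x,\eta')|\le C(|\xi_k|+z).
\end{equation}
For $\lambda=0$ this is immediate, because $\xi=\eta$ and $H_0$ is linear in $\eta$. For $\lambda\ne0$ we have $\dot\xi_k=W(p)/\lambda$, where $W=Y(\bar G_k^++\bar G_k^-)$ is smooth on $\R^{3n}$. The point $p'=p(x,\lambda\eta')$ is obtained from $p$ by replacing some pairs $(a_j,b_j)$ by $(1-x_j,x_j)$. Each replacement moves the point by $|\lambda\xi_j|$ in the $\ell^1$ norm, and both points stay in a bounded set. Hence $|W(p)-W(p')|\le C|\lambda|(|\xi_k|+z)$. At $\theta_k=0$, the function
\[
\bar G_k^++\bar G_k^-=(1-x_k)(e^{\theta_k}-1)+x_k(1-e^{-\theta_k})
\]
has derivative $0$ in $x_k$ and $1$ in $\theta_k$. So $W(p')=-\lambda\,\partial_{x_k}H_\lambda(x,\eta')$, which proves~\eqref{eq:kamke-est}.

By \Kc{\lambda} and~\eqref{eq:kamke-est}, $\dot\xi_k\le C(|\xi_k|+z)$. Thus $\dot z\ge-Cz$ almost everywhere. As $z\ge0$ and $z(1)=0$, we get $z\equiv0$. Now $\xi_k\ge0$ and $\dot\xi_k\le C\xi_k$, so an entry that vanishes at some time vanishes at all later times.

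Suppose that some entry vanishes before time $1$. Then on an interval $(s_0,1)$ each $\eta_j$ is either positive or identically zero, and $\eta\ne0$ by (a). Every zero entry satisfies $\partial_{x_k}H_\lambda(x,\eta)=-\dot\eta_k=0$, contrary to \Ic{\lambda}. Hence $\xi\gg0$ on $[0,1)$.

By (b) and continuity, on $[0,1]$ we have $m\succeq0$, $b_km_k^+=(1-x_k)m_k^-$ and $a_km_k^-=x_km_k^+$. If $x_k^*<1$ and $m_k^+(0)=0$, then $m_k^-(0)=0$ too, contrary to $\xi_k(0)>0$. The last assertion follows in the same way.
\end{proof}

\begin{prop}\label{prop:edge}
Let $u_N\to u$, and let $y_N,\,y_N+he_k\in\cD_N$ with $y_N\to x^*$. Put $x_N=y_N$ if $x_k^*<1$, and $x_N=y_N+he_k$ otherwise. Let $g_N\in\cFd$ satisfy~\eqref{eq:norm}. If almost every curve in Proposition~\ref{prop:rep} satisfies the assumptions of Lemma~\ref{lem:sign}, then along the chosen subsequence
\[
\lim\big(P_1g_N(y_N+he_k)-P_1g_N(y_N)\big)>0 .
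\]
\end{prop}
\begin{proof}
Take $s=0$ and $F=I$ in~\eqref{eq:rep}. The limit is $(1-x_k^*)^{-1}\int m_k^+(0)\,d\mu$ if $x_k^*<1$, and $\int m_k^-(0)\,d\mu$ otherwise. Apply Lemma~\ref{lem:sign}.
\end{proof}

\section{Kamke Conditions and Order Propagation in Large Volumes}
We return to the input $u\in[0,1]$ and to the standing assumptions of Section~\ref{s:prelim}.

\begin{thm}\label{thm:main}
Consider the network~\eqref{eq:rates}, \eqref{eq:basal}, and assume \Ic{\lambda} for all $\lambda\in\R$. Then the three properties below are equivalent.
\begin{enumerate}
\item The Kamke condition \Kc{\lambda} holds for all $\lambda\in\R$.
\item For every $\tau>0$ there is $N_0$ such that $P_t^{N,u}\cFd\subset\cFd$ for all $N\ge N_0$, all $t\ge\tau$ and all $u$.
\item For every $u$ there are volumes $N_r\to\infty$ and positive times $t_r\to0$ with $P_{t_r}^{N_r,u}\cFd\subset\cFd$.
\end{enumerate}
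The implications 2) $\Rightarrow$ 3) $\Rightarrow$ 1) hold without \Ic{\lambda}.
\end{thm}
\begin{proof}
1) $\Rightarrow$ 2). Every $t\ge\tau$ is a sum of numbers from $[\tau,2\tau]$, so it suffices to treat this interval. Absorb $t$ into the parameter, as in Section~\ref{s:limit}. If the claim fails, then along a sequence of volumes there are parameters $u_N$, functions $g_N\in\cFd$ and points $y_N$ with
\[
P_1g_N(y_N+he_k)<P_1g_N(y_N).
\]
We may assume that $k$ is fixed and that $u_N$ and $y_N$ converge. The function $g_N$ is not constant and $P_1$ has positive entries, so a positive multiple of $g_N$ satisfies~\eqref{eq:norm}. This contradicts Proposition~\ref{prop:edge}.

2) $\Rightarrow$ 3). Take $\tau=t_r=1/r$.

3) $\Rightarrow$ 1). Fix $u$, $\lambda\ne0$ and $\eta\succeq0$ with $\eta_k=0$. Put $\theta=\lambda\eta$, $g(x)=e^{N\theta\cdot x}$ and
\[
V_\pm(t,x)=\exp N\big(\theta\cdot x+tH(x,\theta)\pm C(t^2+th)\big).
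\]
For $t\le1$ we have $LV_\pm=N(H+O(t+h))V_\pm$, with an error term independent of $C$. For large $C$, the functions $V_+$ and $V_-$ are therefore a supersolution and a subsolution of $\partial_tV=LV$. Hence $V_-\le P_tg\le V_+$, that is,
\[
\frac1{\lambda N}\log P_tg(x)=\eta\cdot x+tH_\lambda(x,\eta)+O(t^2+th).
\]
Since $g/\lambda\in\cFd$, the left side is increasing for $(N,t)=(N_r,t_r)$. Compare two lattice points $x\preceq y$ that differ only in the $k$-th entry, and divide by $t_r$. We get $H_\lambda(x,\eta)\le H_\lambda(y,\eta)+O(t_r+1/N_r)$. Letting $r\to\infty$ proves \Kc{\lambda}. The case $\lambda=0$ follows by continuity.
\end{proof}

Some nondegeneracy is needed in 1) $\Rightarrow$ 2), since $H$ does not see terms of order $h$ in the rates. For instance, take two species with $\kappa_{e_2}=2-hx_1$, $\kappa_{-e_2}=\kappa_{\pm e_1}=1$ and no other jumps. Then 1) holds, but the mean of $X_2(t)$ is strictly decreasing in $x_1$. Without irreducibility there is still an exact characterisation.

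\begin{cor}\label{cor:closure}
A network~\eqref{eq:rates}, \eqref{eq:basal} satisfies \Kc{\lambda} for all $\lambda$ if and only if, for every $\delta>0$, property 2) of Theorem~\ref{thm:main} holds after $\delta\sum_{k\ne j}x_k$ is added to each $\kappa_{e_j}$.
\end{cor}
\begin{proof}
For $\eta_k=0$ the perturbation adds $\delta\sum_{j\ne k}(1-x_j)(e^{\lambda\eta_j}-1)/\lambda$ to $\partial_{x_k}H_\lambda$. This is positive when $\eta\succeq0$ is nonzero. Apply Theorem~\ref{thm:main}, and let $\delta\to0$ for the converse.
\end{proof}

We now turn to the question of~\cite{sootla}. For a fixed input, the largest propagated class of increasing functions is the convex cone
\[
\cF_N=\{g:\ P_t^{N,u}g\in\cFd\text{ for all }t\ge0\}.
\]
It induces a useful order only if it is large.

\begin{cor}\label{cor:class}
Assume \Kc{\lambda} and \Ic{\lambda} for all $\lambda$. Every smooth $g$ with $\nabla g\gg0$ on $\cD$ belongs to $\cF_N$ for all sufficiently large $N$.
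\end{cor}
\begin{proof}
Theorem~\ref{thm:main} covers $t\ge1$. For $t\le1$ put $g_t=g\circ\phi_t$. By \Kc{0} the Jacobian of $\phi_t$ is nonnegative, and it is invertible. So the increments of $g_t$ along lattice edges are at least $ch$, for some $c>0$.

The remainder $\rho_t=Lg_t-f\cdot\nabla g_t$ is $h$ times a smooth function of $(t,x,h)$, so $\|G_i\rho_t\|=O(h^2)$. Since $P_tg-g_t=\int_0^tP_{t-s}\rho_s\,ds$, inequality~\eqref{eq:grad} gives $\|G_i(P_tg-g_t)\|=O(h^2)$. On every edge one of the weights in $G_k^\pm$ is at least $1/2$. The increments of $P_tg$ are thus at least $ch-O(h^2)$.
\end{proof}

The next theorem is a stochastic counterpart of monotonicity for control systems~\cite{angeli}. Its statement about equilibrium involves no transient.

\begin{thm}\label{thm:input}
Assume \Kc{\lambda}, \Ic{\lambda} and \Uc{\lambda} for all $\lambda$. For every $\tau>0$ there is $N_0$ such that, for $N\ge N_0$, $t\ge\tau$, $x\preceq y$, $u\le u'$ and $g\in\cFd$,
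\[
P_t^{N,u}g(x)\le P_t^{N,u'}g(y),\qquad\int g\,d\pi^{N,u}\le\int g\,d\pi^{N,u'}.
\]
\end{thm}
\begin{proof}
We first show that $\partial_uP_tg\ge0$ for all $g\in\cFd$ and $t\in[\tau,2\tau]$ when $N$ is large. Otherwise, absorbing $t$ as before, we find a sequence as in Proposition~\ref{prop:rep} with $\partial_uP_1g_N(x_N)<0$. By~\eqref{eq:ideal}, $h\,\partial_uL=\sum_iF_iG_i$. Taking symbols gives $\sum_i\bar F_i(p(x,\lambda\eta))(\zeta_\lambda)_i=\partial_uH_\lambda$, also for $\lambda=0$ by continuity. Duhamel's formula and~\eqref{eq:rep} yield
\[
h\,\partial_uP_1g_N(x_N)=\sum_i\int_0^1\nu_i^N(s,F_i)\,ds\ \to\ \int\!\!\int_0^1\partial_uH_\lambda(x(s),\eta(s))\,ds\,d\mu .
\]
The limit is positive by Lemma~\ref{lem:sign} and \Uc{\lambda}, a contradiction.

Thus $P_t^ug\le P_t^{u'}g$ for $t\in[\tau,2\tau]$. If this inequality holds on $\cFd$ at times $t,t'\ge\tau$, then Theorem~\ref{thm:main} gives $P_t^uP_{t'}^ug\le P_t^{u'}P_{t'}^ug\le P_t^{u'}P_{t'}^{u'}g$. So it holds for all $t\ge\tau$. Combine it with Theorem~\ref{thm:main}, and let $t\to\infty$ for the second assertion.
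\end{proof}

The hypotheses can often be checked from the reaction diagram.

\begin{cor}\label{cor:sign}
Suppose that $\gamma_j\,\partial_{x_k}v_\gamma\ge0$ for all $\gamma$ and all $j\ne k$, and that the Jacobian of $f$ is irreducible at interior points. Then \Kc{\lambda} and \Ic{\lambda} hold for all $\lambda$. If also $\gamma_j\,\partial_uv_\gamma\ge0$ for all $\gamma,j$, and $\partial_uf\ne0$ at interior points, then \Uc{\lambda} holds for all $\lambda$.
\end{cor}
\begin{proof}
The number $(e^{\lambda\gamma\cdot\eta}-1)/\lambda$ is a positive multiple of $\gamma\cdot\eta$. So each term of $\partial_{x_k}H_\lambda$ or $\partial_uH_\lambda$ has the same sign as at $\lambda=0$. For the vectors $\eta$ in Definition~\ref{def:kamke}, all these terms are nonnegative.
\end{proof}

Corollary~\ref{cor:sign} does not restrict the size of the jumps. Its sign condition is not necessary either.

\begin{exmp}
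Let species 2 activate species 1, and let species 1 change the sizes of the bursts in which species 2 is produced:
\begin{gather*}
\kappa_{-e_1}=\kappa_{-e_2}=1,\qquad\kappa_{e_1}=1+x_2+u,\\
\kappa_{e_2}=1+2x_1(1-x_2)^2,\qquad\kappa_{2e_2}=2(1-x_1)(1-x_2),\qquad\kappa_{3e_2}=x_1 .
\end{gather*}
The chain enters $\{x_2\ge2h\}$ at rate $2N(1-h)$ from $(0,0)$, and at the smaller rate $N(1-h)(1-2h)$ from $(1,0)$. So for every $N\ge2$ the order is violated at small times, and no order-preserving coupling exists. On the other hand, with $z=e^{\lambda\eta_2}$,
\[
\partial_{x_1}H_\lambda\big|_{\eta_1=0}=(1-x_2)^3\,\frac{z-1}{\lambda}\,(z^2-z+1),\qquad
\partial_{x_2}H_\lambda\big|_{\eta_2=0}=\partial_uH_\lambda=(1-x_1)\frac{e^{\lambda\eta_1}-1}{\lambda}.
\]
All three conditions of Definition~\ref{def:kamke} hold for every $\lambda$, and Theorems~\ref{thm:main} and~\ref{thm:input} apply.
\end{exmp}

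\section{Remarks on Monotone Rate Equations and on Unbounded Networks}
\subsection{What the Classical Kamke Conditions Give}
Fix the input. We measure the failure of order propagation by
\[
\Delta_N(t)=\max\{P_tg(x)-P_tg(y):\ x\preceq y,\ g\in\cFd,\ 0\le g\le1\}\in[0,1].
\]

\begin{thm}\label{thm:classical}
Let the network~\eqref{eq:rates}, \eqref{eq:basal} satisfy \Kc{0} and \Ic{0}. For every $\tau>0$ there are $c>0$ and $N_0$ such that $\Delta_N(t)\le(t/\tau)e^{-cN}$ for all $N\ge N_0$ and $t\ge\tau$.
\end{thm}
\begin{proof}
For $g$ as in the definition, $\tilde g(y)=\max_{x\preceq y}P_tg(x)$ is increasing, takes values in $[0,1]$, and lies between $P_tg$ and $P_tg+\Delta_N(t)$. It follows that $\Delta_N(s+t)\le\Delta_N(s)+\Delta_N(t)$. So it suffices to prove $\Delta_N\le e^{-cN}$ on $[\tau,2\tau]$.

Suppose this fails for every $c>0$, and absorb $t$ into the parameter. An ordered pair is joined by at most $nN$ upward edges. So along a sequence of volumes there are $g_N\in\cFd$, with values in $[0,1]$, and edges along which $P_1g_N$ decreases by at least $e^{-o(N)}$. Pass to a subsequence and choose $x_N$ as in Proposition~\ref{prop:edge}. By~\eqref{eq:grad} and Lemma~\ref{lem:energy}, $(P_1q_N)(x_N)\ge e^{-o(N)}$. After the normalisation~\eqref{eq:norm} we therefore have $\|q_N\|\le e^{o(N)}$.

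For every $\varepsilon>0$, the probability that $|X(s)-\phi_s(x^*)|>\varepsilon$ is exponentially small in $N$. This is the exponential form of Kurtz's law of large numbers~\cite{shwartz,darling}. By (c) at rational times, almost every curve has $x(s)=\phi_s(x^*)$. Hence $\partial_\theta H(x,\lambda\eta)=f(x)=\partial_\theta H(x,0)$ on $(0,1)$. By~\eqref{eq:basal}, $H$ is strictly convex in $\theta$ at interior points, so $\lambda\eta=0$. As $\eta\ne0$, we have $\lambda=0$. Proposition~\ref{prop:edge} now applies and gives a contradiction.
\end{proof}

The conditions with $\lambda\ne0$ thus govern rare events. In a multistable network these events eventually determine the whole distribution.

\begin{prop}\label{prop:reverse}
There are a network~\eqref{eq:rates}, \eqref{eq:basal} with two species satisfying \Kc{0} and \Ic{0}, and a constant $c>0$, such that $\Delta_N(e^{cN})\to1$. For large $N$, no function within uniform distance $0.1$ of $x_1+x_2/10$ belongs to its class $\cF_N$.
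\end{prop}
\begin{proof}
Let $f_j=-(x_j-\frac16)(x_j-\frac12)(x_j-\frac56)+\delta(x_{3-j}-x_j)$. Choose $\delta>0$ so small that $f_j<0$ for $x_j\in[0.2,0.3]$ and $f_j>0$ for $x_j\in[0,0.1]\cup[0.6,0.8]$. Use only the jumps $\pm e_j$, with
\[
\kappa_{e_j}=f_j+\omega_jx_j,\qquad\kappa_{-e_j}=-f_j+\omega_j(1-x_j),\qquad\omega_1=\omega+\beta\chi(x),\quad\omega_2=\omega .
\]
Here $\omega$ is a constant large enough for~\eqref{eq:basal}. The function $\chi\ge0$ is smooth, equals $1$ on $[0,0.6]\times[0,0.4]$, and vanishes if $x_1\ge0.65$ or $x_2\ge0.5$. For every $\beta\ge0$ the drift is $f$, so \Kc{0} and \Ic{0} hold.

Consider four crossings against the drift:
\begin{itemize}
\item $X_2$ crosses $[0.2,0.3]$ upwards;
\item $X_2$ crosses $[0.7,0.8]$ downwards;
\item $X_1$ crosses $[0.2,0.3]$ upwards while $X_2\ge0.5$;
\item $X_1$ crosses $[0.7,0.8]$ downwards.
\end{itemize}
In each region the rates of the coordinate concerned do not depend on $\beta$. So $H(x,\vartheta e_j)<0$ there, for a small $\vartheta$ that has the sign of the crossing and does not depend on $\beta$. For large $N$, $e^{N\vartheta X_j}$ is a supermartingale in that region. Each attempted crossing thus succeeds with probability at most $e^{-2cN}$, with $c>0$ independent of $\beta$. The expected number of jumps up to time $t_N=e^{cN}$ is $O(Nt_N)$. With probability tending to $1$, none of the four crossings occurs by then.

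Put $\varepsilon=c/2$. By convexity of the exponential,
\[
H(x,\varepsilon e_1)\ge\varepsilon f_1+\beta\chi\,x_1(1-x_1)(e^\varepsilon+e^{-\varepsilon}-2).
\]
Choose $\beta$ so that this is positive on $[0,0.8]\times[0,0.4]$. Then $Le^{N\varepsilon x_1}\ge1$ on this rectangle for large $N$. By Dynkin's formula the mean exit time is at most $e^{\varepsilon N}=o(t_N)$.

With probability tending to $1$, the chain started at $(0,0)$ therefore leaves the rectangle through its right side before $t_N$, and has $X_1(t_N)\ge0.7$. The chain started at the larger state $(0,1)$ has $X_1(t_N)\le0.3$ with probability tending to $1$. The indicator of $\{x_1\ge1/2\}$ proves the first claim. For the second, the expectations of $x_1+x_2/10$ at time $t_N$ are at least $0.7-o(1)$ and at most $0.4+o(1)$, respectively.
\end{proof}

\subsection{Networks with Unbounded Copy Numbers}
Finally, consider a chain on $h\Z_{\ge0}^n$, without input, whose nonnegative rates have the form~\eqref{eq:rates} with the factors $1-x_j-ih$ omitted. Assume~\eqref{eq:basal} on the whole orthant. Assume also that the jumps with $\bfone\cdot\gamma>0$ have total rate at most $CN(1+\bfone\cdot x)$. Here we obtain a local statement.

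\begin{prop}\label{prop:open}
Let such a network satisfy \Kc{\lambda} and \Ic{\lambda} for all $\lambda$ at all $x\gg0$. For $M\ge1$ and $0<\tau<T$ there is $N_0$ such that
\[
P_t(x,S)\le P_t(y,S)
\]
for all $N\ge N_0$, $t\in[\tau,T]$, all states $x\preceq y$ in $[0,M]^n$, and all increasing sets of states $S$ that meet $[0,M]^n$.
\end{prop}
\begin{proof}
We may assume that $M$ is an integer, $y=x+he_k$, and $0\notin S$. For an integer $M'>M$ take a smooth $\chi>0$ with $\chi(s)=M'+2-s$ for $s\le M'+1$. Multiply the rate of each jump $\gamma$ by
\[
\prod_j\ \prod_{0\le i<\gamma_j^+}\frac{M'+2-x_j-ih}{\chi(x_j+ih)} .
\]
In the coordinates $x/(M'+2)$ and the volume $(M'+2)N$, this truncated chain has the form~\eqref{eq:rates}, \eqref{eq:basal}. For large $N$ it agrees with the original chain until the exit from $[0,M']^n$.

By the growth assumption, $\exp\big(Ne^{-Ct}(1+\bfone\cdot X(t))\big)$, stopped at that exit, is a supermartingale for a suitable $C$ independent of $M'$. The exit thus occurs before $T$ with probability at most $e^{-C_1N}$, where $C_1\to\infty$ as $M'\to\infty$.

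Some lattice edge in $[0,M]^n$ enters $S$, and $\sum_iG_i1_S\ge1/2$ at one of its ends. Apply the path estimate in the proof of Lemma~\ref{lem:energy} to the chain killed on leaving $[0,M]^n$. It shows that, from any state in $[0,M]^n$, this end is occupied at time $t$ with probability at least $e^{-C_2N}$, where $C_2$ does not depend on $M'$. Hence the normalisation~\eqref{eq:norm} multiplies $1_S$ by at most $2e^{C_2N}$. Fix $M'$ with $C_1>C_2$.

Given a sequence of counterexamples, apply Proposition~\ref{prop:rep} to the truncated chain. By (c), almost all curves stay in $[0,M']^n$, where \Kc{\lambda} and \Ic{\lambda} hold. By Proposition~\ref{prop:edge} the normalised increment has a positive limit. Removing the truncation changes it by $O(e^{(C_2-C_1)N})$, which gives a contradiction.
\end{proof}

\begin{exmp}
The mass action network $\varnothing\rightleftharpoons X_1$, $\varnothing\rightleftharpoons X_2$, $3X_1\rightleftharpoons X_2$ violates the order at small times in every volume. Indeed, $\{x_1=0\}$ can be reached in one jump from $(3h,0)$ but not from $(2h,0)$. It satisfies the sign and irreducibility conditions of Corollary~\ref{cor:sign} at all $x\gg0$, so Proposition~\ref{prop:open} applies for all positive rate constants.
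\end{exmp}

\section{Conclusion and Discussion}
For irreducible networks on a box with basal production and degradation, order propagation has three levels, each with its own test functions. Linear functions give the classical Kamke conditions, which ensure propagation up to exponentially small errors for exponentially long times. Exponential functions give the conditions \Kc{\lambda}, which are equivalent to exact propagation in large volumes after an arbitrarily short transient. All increasing functions give Massey's criterion, which is needed only to remove the transient. The second level includes networks that have no ordered coupling, and it suffices for comparing their stationary distributions under a positive input.

Our proof uses compactness and gives no estimate of $N_0$. We have treated only orthant orders and constant inputs. For unbounded copy numbers the result is local in time and in the initial state, and a global version would require control of the rates at infinity.

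\end{document}
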